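# De-anonymization of Sparse Random Networks: the Price of Preserving Multi-hop Distances

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sharp thresholds known for seedless de-anonymization of sparse networks assume that the publisher removes names and leaves the sampled edges alone. A publisher may instead rewire the whole network, provided that the data remain useful. We study all mechanisms that preserve hop distances up to a factor $K$, for an Erdős–Rényi network with $n$ nodes, mean degree $d$, edge sampling rate $s$ and node sampling rate $t$.**

**For fixed $d$ and $K$, no such mechanism moves the threshold: a positive fraction of the users can be identified if and only if $ds^2t>1$. Above it, a subexponential-time attack confines all but $\epsilon n$ users of the common giant component to candidate lists of bounded size. Without the time bound, lists of size $e^{O(K)}$ suffice for all $K=o(\log n/\log\log n)$. We also determine how much anonymity distortion can buy. For fixed $K$ and diverging $d=n^{o(1)}$, the best mechanism hides users among $\Theta(d^{\lfloor (K-1)/4\rfloor})$ candidates, and for $s=t=1$ we obtain the asymptotically exact tradeoff. The main tool is a rigidity theorem for Lipschitz maps from a sparse random graph to itself.**

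## I. Introduction

Removing names from a social network does not protect its users when an adversary can match the network against a correlated public one [2]. In the standard model of this attack [3], two networks are sampled from a common underlying network, and one is published under pseudonyms. For sparse Erdős–Rényi networks, a positive fraction of the users can be identified exactly when the edges common to both samples form a giant component [4], [5].

Zhang, Fu, Wang and Lu [1] proposed to compare multi-hop relations instead of single edges, an approach they call *collectiveness*. They aimed at correct matching for mean degrees far below $\log n$. Exact matching is in fact impossible there, since many users are isolated and interchangeable. Moreover, for two plain samples of an Erdős–Rényi network on the same nodes, the likelihood of a matching depends only on its one-hop overlap.

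Their premise, that identity is carried by multi-hop relations, becomes essential once the publisher defends the data. Local rewiring can replace almost every edge and still keep hop distances approximately correct. The publisher can also tailor the rewiring to the network, and plant false matchings that fit the edges as well as the true one. This raises our question: can a network be made anonymous while its multi-hop distances are preserved?

We answer it by optimizing over all mechanisms that distort hop distances by a factor of at most $K$. We work in the model of [1], with uniform edge probability $d/n$ and fixed sampling rates $s,t$. Our contributions are as follows.

1. We prove a rigidity theorem, valid when $K\log(2K)\log(2d)=o(\log n)$. If a relabeling stretches the edges of a subgraph to at most $K$ hops, then the nodes it moves by more than $(K-1)/2$ hops span a forest in that subgraph, up to $o(n)$ edges (Theorem 1).

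2. We show that, for fixed $d$ and $K$, the de-anonymization threshold remains $ds^2t=1$. Even for $K=o(\log n/\log\log n)$, almost the whole common giant component is exposed to lists of size $e^{O(K)}=n^{o(1)}$ (Theorem 2).

3. We show that optimal anonymity follows a fourth-root law. For fixed $K$ and diverging $d=n^{o(1)}$, a released link may reach about $d^K$ users, yet users can be hidden among only $\Theta(d^{\lfloor(K-1)/4\rfloor})$ candidates. For $s=t=1$ we find the exact constant, and obtain the same exponent for fixed $d>1$ and $1\ll K\ll\log n/\log\log n$ (Theorem 3).

4. For fixed $d$ and $K$, we give a seedless attack that works throughout $ds^2t>1$ in time $\exp(n^{1-\gamma})$, for some $\gamma>0$. It compares multi-hop relations within a small set of nodes and needs no knowledge of the mechanism beyond $K$ (Theorem 4).

## II. Related Works

Under plain edge sampling, the information limits of graph matching are well understood. Following Wu, Xu and Yu [6], Ding and Du [5] located the partial recovery threshold by searching for a dense common subgraph. Ganassali, Massoulié and Lelarge [4] bounded the recoverable fraction by the size of the giant component, by permuting small tree components. Our proof of Theorem 2 uses both ideas. Du [7] refined the recoverable fraction, and Maier and Massoulié [8] studied efficient matching under node sampling.

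The closest result to Theorem 1 is due to Vassaux [9], who treats inhomogeneous networks through their *self-overlap*. His bound on the self-overlap of sparse graphs corresponds to our case $K=1$. Ameen and Hajek [10] allow an adversary to corrupt a fraction of the nodes. Our publisher may alter the neighborhood of every node.

Proposed defenses include merging nodes into groups [11], random-walk rewiring [12], neighborhood randomization [13] and perturbation under reachability constraints [14]. Experiments have found many defenses vulnerable [15]. We prove limits for every mechanism that satisfies a distortion bound. One of our optimal mechanisms is a local version of the grouping in [11].

Multi-hop neighborhoods have been used for seeded matching [16], [17]. On the geometric side, Linial and Mosheiff [18] proved rigidity of sparse random graphs under automorphisms. Altschuler, Dodos, Tikhomirov and Tyros [19] bound embeddings of random regular graphs by recording a map only on a sparse set of nodes, and our anchors play the same role. Their target space is fixed independently of the graph. Ours is the graph itself, so low-distortion maps exist and the task is to describe them.

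## III. Network Model and Problem Formulation

### A. Network Model

The underlying network is $G=\mathcal G(n,d/n)$ on the user set $V$, with $d\ge1$. Fix $s,t\in(0,1]$. The public network $G_A$ keeps each edge of $G$ with probability $s$. The private network $G_B$ keeps each node with probability $t$, and each edge between kept nodes with probability $s$. All choices are independent.

Let $V_B$ be the node set of $G_B$. The *common network* $I=G_A\cap G_B$ on $V_B$ has asymptotic mean degree $\lambda=ds^2t$. Let $\zeta$ be the largest root of $1-\zeta=e^{-\lambda\zeta}$, so that $\zeta>0$ if and only if $\lambda>1$.

For a graph $F$, let $D_F$ be its hop distance, taken to be infinite if a node is absent or unreachable. Let $N_F(u,r)$ be the set of nodes within $r$ hops of $u$. The subscripts $A,B$ stand for $G_A,G_B$, and a missing subscript stands for $G$. "With high probability" is abbreviated w.h.p.

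**Definition 1. (Release)** *For an integer $K\ge1$, a $K$-release is a graph $H$ on $V_B$ with*
$$D_H\le D_B\le K D_H .$$
*Equivalently, $H$ contains $G_B$, and each edge of $H$ joins nodes at most $K$ hops apart in $G_B$. A $K$-mechanism is any randomized rule that maps $(G,G_B)$ to a $K$-release.*

**Remark.** Requiring $H\supseteq G_B$ loses no generality. Suppose published data of any form yield estimates $\widehat D$ with $cD_B\le\widehat D\le KcD_B$. Joining the pairs with $\widehat D\le Kc$ gives a $K$-release. For example, suppose a rewired network keeps friends within $l$ hops, and each of its links spans at most $l'$ original hops. Then the sum of its first $l$ multi-hop adjacency matrices, in the sense of [1], is an $ll'$-release, however few original edges remain.

### B. Problem Formulation of De-anonymization

A uniformly random bijection $\tau$ maps the pseudonyms $1,\dots,|V_B|$ to $V_B$. The adversary observes $G_A$ and the copy $\widetilde H$ of $H$ on the pseudonyms. It outputs a list $\mathcal L_x\subseteq V$ for each pseudonym $x$.

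**Definition 2. (Exposure)** *The exposure at distortion $K$ and list size $k$ is*
$$\mathcal E_K(k)=\inf_{K\text{-mechanisms}}\ \sup_{\text{attacks},\ |\mathcal L_x|\le k}\ \frac1{nt}\,\mathbb E\,\#\{x:\tau(x)\in\mathcal L_x\}.$$

Thus $\mathcal E_K(1)$ is the matching accuracy against the best defense. Taking random sublists shows that $\mathcal E_K(k)/k$ is nonincreasing in $k$. Throughout, we put
$$\Delta=\lfloor (K-1)/2\rfloor,\qquad \rho=\lfloor\Delta/2\rfloor=\lfloor(K-1)/4\rfloor .$$

## IV. Conditions for De-anonymization

We first establish rigidity, and then derive the threshold and the optimal anonymity from it.

### A. Preliminary Properties of Sparse Networks

The *excess* $\operatorname{ex}(F)$ is the maximum of $e(F')-v(F')$ over all subgraphs $F'\subseteq F$, including the empty one. Here $e$ and $v$ count edges and nodes. The maximum is attained by the 2-core, and deleting an edge lowers it by at most one.

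Let $R=\lfloor \log n/(10\log(2d))\rfloor$. A node $v$ is *tree-like* if $N(v,R)$ induces a tree.

**Lemma 1.** *Let $1\le d=n^{o(1)}$. For all $r,M\ge1$,*
$$P\big(|N(v,r)|>6rMd^r\big)\le re^{-M/(3r^2)},\tag{1}$$
*and hence $\mathbb E|N(v,r)|^2=O(r^7d^{2r})$. W.h.p., every $R$-hop neighborhood has at most $n^{1/8}$ nodes, and all but $n^{1/2}$ nodes are tree-like.*

The proof is in Appendix A. For fixed $d$ we also use three known facts, each holding w.h.p. See [20] for the first two and [21, Theorem 3.9] for the third.

- **(F1)** All degrees are at most $\log n$, and their squares sum to $O(n)$. By Cauchy–Schwarz, a node set meeting $\Omega(n)$ edges therefore has $\Omega(n)$ nodes.
- **(F2)** Each fixed tree occurs as $\Omega(n)$ components of $I$. For each $\epsilon>0$ there is $\ell$ such that all but $(\zeta+\epsilon)nt$ nodes of $I$ lie in tree components with at most $\ell$ nodes. If $\lambda>1$, the largest component, called the *giant*, has $(\zeta+o(1))nt$ nodes and excess $\Omega(n)$.
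- **(F3)** For each $\epsilon>0$ there is $\delta>0$ such that deleting any $\delta n$ nodes from $I$ leaves a component with at least $(\zeta-\epsilon)nt$ nodes.

If $\lambda>1$, then for all $\beta,\epsilon>0$ there is a constant $r$ such that, w.h.p.,
$$W\subseteq\text{giant},\ |W|\ge\beta n\quad\Longrightarrow\quad|\text{giant}\setminus N_I(W,r)|\le\epsilon n.\tag{2}$$
Indeed, one of the first $r$ distance layers around $W$ has at most $n/r$ nodes. If (2) failed, deleting this layer would split the giant into two parts of linear size, contradicting (F3) for large $r$.

### B. Rigidity of Multi-hop Relations

A permutation that moves every node by at most $\Delta$ hops stretches each edge to at most $2\Delta+1\le K$ hops. Our first theorem is a converse.

**Theorem 1.** *Suppose $K\log(2K)\log(2d)=o(\log n)$, and fix $\eta\in(0,1]$. W.h.p., the following holds for all subgraphs $F,G'$ of $G$ and all injections $\sigma:V(F)\to V(G')$. If*
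$$D_{G'}(\sigma u,\sigma v)\le K\ \text{ for every edge } uv\text{ of }F,$$
$$D_{G'}(u,\sigma u)>\Delta\ \text{ for every node } u\text{ of }F,$$
*then $\operatorname{ex}(F)<\eta n$.*

The difficulty is that $F$ and the paths joining its images are drawn from the same random edges, and these paths may cover all of $G$. We therefore record $\sigma$ only on a small set $S$ of *anchors*.

For an injection $\sigma:S\to V$, let $X(\sigma,\Lambda)$ be the set of edges $e$ with the following witness: two anchors $a,b$, a path $P$ from $a$ to $b$, and a path $P'$ from $\sigma a$ to $\sigma b$, both in $G$, such that
$$e\in P,\qquad e\notin P',\qquad |P|+|P'|\le\Lambda .$$
The next two lemmas are proved in Appendices B and C.

**Lemma 2.** *Let $1\le d=n^{o(1)}$. W.h.p., $|X(\sigma,\Lambda)|\le12\Lambda|S|$ for all $S\subseteq V$, all injections $\sigma:S\to V$ and all $\Lambda\le R$.*

**Lemma 3.** *Let $1\le d=n^{o(1)}$, fix $\eta\in(0,1]$, and put $h=\lfloor2/\eta\rfloor+1$. There is $j_0=j_0(\eta)$ such that w.h.p. the following holds for all integers $j\ge j_0$ with $L:=4hj+1\le R$. Every $F\subseteq G$ with $\operatorname{ex}(F)\ge\eta n$ has a node set $S$ with*
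$$|S|\le3\cdot2^{-j}n,\qquad \operatorname{ex}(F_S)\ge\eta n/4,$$
*where $F_S$ is the union of the paths in $F$ of length at most $L$ with both ends in $S$.*

*Proof of Theorem 1.* Suppose $\operatorname{ex}(F)\ge\eta n$. We first bound the displacement coarsely, and then sharpen the bound inside a tree.

*1) A coarse bound.* Choose $j\ge j_0$ with $j=O(\log(2K))$ and $36(K+1)L2^{-j}\le\eta/8$. Our hypothesis gives $4KL\le R$ for large $n$. Take $S$ from Lemma 3. By Lemma 2, the set $X=X(\sigma|_S,(K+1)L)$ has at most $\eta n/8$ edges.

Delete from $F_S$ the edges of $X$ and the at most $n^{5/8}$ edges that meet a node which is not tree-like. The excess stays positive. Hence a subgraph $F'$ remains that has no isolated nodes and more edges than nodes.

Each edge $uv$ of $F'$ lies on a path of $F$ of length at most $L$ between anchors $a,b$. Therefore $\sigma u,\sigma v$ and $\sigma b$ are within $KL$ hops of $\sigma a$. Since $uv\notin X$, a shortest path from $\sigma a$ to $\sigma b$ contains $uv$. Consequently,
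$$D(w,\sigma w)\le2KL\quad\text{for every node }w\text{ of }F'.$$

*2) The sharp bound.* Let each node $w$ of $F'$ mark the first edge of the shortest path in $G$ from $w$ to $\sigma w$. Some edge $uv$ of $F'$ is unmarked. The walk from $\sigma u$ to $u$, across $uv$, and on to $\sigma v$ then never backtracks. It is thus the unique path between its ends in the tree $N(u,R)$.

The path of length at most $K$ from $\sigma u$ to $\sigma v$ in $G'$ also lies in this tree, so the two coincide. This gives
$$K\ge D_{G'}(u,\sigma u)+1+D_{G'}(v,\sigma v)\ge2\Delta+3>K,$$
a contradiction. □

**Remark.** Since Theorem 1 concerns all subgraphs of $G$, it also holds for the inhomogeneous networks $\mathcal G(n,\mathbf p)$ of [1] with $p_{\max}\le d/n$.

### C. Condition for Partial Matching Under Distortion

**Theorem 2.** *Fix $d,s,t$, and let $K=o(\log n/\log\log n)$.*

*(a) For every $\epsilon>0$ there is $C$ such that, for large $n$,*
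$$|\mathcal E_K(k)-\zeta|\le\epsilon\quad\text{whenever }\ e^{CK}\le k\le n^{1-\epsilon}.$$

*(b) If $\lambda>1$, then $\mathcal E_K(1)=\Omega\big((dst)^{-\Delta}\big)$. This remains true if the publisher may also insert or delete $\eta n$ arbitrary edges of $H$, where $\eta>0$ depends only on $d,s,t$.*

*In particular, for fixed $K$, the accuracy $\mathcal E_K(1)$ is bounded away from zero if $ds^2t>1$, and tends to zero otherwise.*

*Proof.* We expose a positive fraction of the giant, spread to the rest of it, and finally prove the converse.

*1) A positive fraction.* Let $\lambda>1$, and choose $\eta\le1$ so that the giant has excess at least $4\eta n$ w.h.p. Call a partial matching $\pi$ from users to pseudonyms *plausible* if the edges of $G_A$ that it maps to edges of $\widetilde H$ form a graph of excess at least $2\eta n$. The attack greedily selects plausible matchings $\pi_1,\dots,\pi_T$, pairwise disjoint as sets of pairs, until none remains. It lists all their pairs.

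Fix $i$ and put $\sigma=\tau\circ\pi_i$. Discarding the edges mapped to arbitrarily inserted links leaves excess at least $\eta n$. Apply Theorem 1 with $G'=G_B$ and $\eta/2$. The nodes with $D_B(u,\sigma u)\le\Delta$ must meet at least $\eta n/2$ edges. By (F1), there are at least $\beta n$ of them, for a constant $\beta>0$. Disjointness now gives
$$T\le\frac1{\beta n}\sum_{u\in V_B}|N_B(u,\Delta)|.\tag{3}$$
By counting paths, the right side has expectation $O((dst)^\Delta)$.

The true pairs of the giant give excess at least $3\eta n$, whereas the unlisted ones among them are not plausible. Hence the set $W$ of correctly listed users in the giant meets at least $\eta n$ edges, and $|W|\ge\beta n$.

Now stop the attack after $k=\lceil C(dst)^\Delta\rceil$ rounds. For large $C$, by (3) and Markov's inequality, it has finished with probability at least $1/2$. Thus $\mathcal E_K(k)=\Omega(1)$, and (b) follows from $\mathcal E_K(1)\ge\mathcal E_K(k)/k$.

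*2) The whole giant.* Let $H$ be a $K$-release without further edits, and take $r$ from (2). Replace each listed pair $(u,y)$ by all pairs in $N_A(u,r)\times N_{\widetilde H}(y,r)$. Since $I\subseteq G_A\cap H$, every user in $N_I(W,r)$ is now correctly listed.

By Cauchy–Schwarz, each $\pi_i$ produces at most $\sum_v|N(v,Kr)|^2$ pairs. This sum has expectation $ne^{O(K)}$ by Lemma 1. Together with (3) and Markov's inequality, there are at most $ne^{C'K}$ pairs in total with probability at least $1-\epsilon$. Emptying the lists longer than $e^{C'K}/\epsilon$ then affects at most $\epsilon n$ pseudonyms. After rescaling $\epsilon$, this gives the lower bound in (a).

*3) The converse.* Let the publisher release $H=G_B$, and condition on the observation and the lists. Among injections $\tau$ with the same image, the posterior probability is a nondecreasing function of the number of common edges.

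Take $\ell$ from (F2). We may assume that $\widetilde H$ has degrees at most $\log n$. We may also restrict to those $\tau$ under which every tree with at most $\ell$ nodes occurs as at least $\alpha n+1$ common components, for a constant $\alpha>0$.

Suppose $x$ lies in such a component and $\tau(x)\in\mathcal L_x$. There are at least $\alpha n$ involutions $\omega$ of the pseudonyms that swap this component isomorphically with another. Each $\tau'=\tau\circ\omega$ retains all common edges, so it is at least as likely as $\tau$.

Conversely, a given $\tau'$ arises from at most $nk(\log n)^{O(1)}$ triples $(\tau,x,\omega)$. Indeed, $x$ and the listed user $w=\tau(x)$ can be chosen in at most $nk$ ways, and they determine $\omega x=\tau'^{-1}(w)$. It remains to choose two connected sets of at most $\ell$ nodes of $\widetilde H$, containing $x$ and $\omega x$, and a bijection between them.

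Double counting shows that the expected number of correctly listed users in these components is at most $k(\log n)^{O(1)}/\alpha=o(n)$. By (F2), $\mathcal E_K(k)\le\zeta+o(1)$. □

**Remark.** The range of $K$ is optimal up to a factor of order $\log\log n$. The giant component of $G_B$ has diameter $O(\log n)$ [21], so at that distortion it can be released as a clique.

### D. The Optimal Anonymity

We next determine the list size at which exposure begins.

**Theorem 3.** *(a) Let $s=t=1$, let $K$ be fixed, and let $d\to\infty$ with $d=n^{o(1)}$. Then, uniformly in $k$,*
$$\mathcal E_K(k)=\min\{1,k/k^*\}+o(1),\qquad k^*=\begin{cases}d^\rho,&K\equiv1,2\pmod 4,\\ 2d^\rho,&K\equiv0,3\pmod 4.\end{cases}$$

*(b) For the same $K,d$ and any fixed $s,t$, we have $\mathcal E_K(k)=o(1)$ if $k=o(d^\rho)$, and $\mathcal E_K(k)=\Omega(1)$ if $k=\Omega(d^\rho)$.*

*(c) Let $s=t=1$, let $d>1$ be fixed, and let $K\to\infty$ with $K=o(\log n/\log\log n)$. Then $\mathcal E_K(k)=o(1)$ if $k=o(d^\rho)$, and $\mathcal E_K(k)=\Omega(1)$ if $k=\Omega(K^5d^\rho)$.*

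*Proof.* The two cases of $k^*$ correspond to even and odd $\Delta$. Steps 1–4 construct attacks, with estimates that are uniform over mechanisms. Steps 5 and 6 construct mechanisms.

*1) Typical nodes.* In (a) and (b), call $u$ *typical* if it is tree-like and every node within $2K$ hops has degree in $d\pm d^{2/3}$. The expected number of paths of length at most $2K$ from $u$ to a node of any other degree is $O(d^{2K})e^{-\Omega(d^{1/3})}=o(1)$. Put $\nu=\sum_{i=0}^{\rho}(d+d^{2/3})^i=(1+o(1))d^\rho$. A typical $u$ satisfies
$$|N(z,\rho)|\le\nu\quad\text{for all }z\in N(u,K).\tag{4}$$

In (c), put $\nu=6K^5d^\rho$, and call $u$ typical if it is tree-like and satisfies (4). By Cauchy–Schwarz and (1) with $M=K^4$,
$$\mathbb E\big[|N(z,K)|\,\mathbf 1_{\{|N(z,\rho)|>\nu\}}\big]\le e^{O(K)-\Omega(K^2)}=o(1).$$
In all three cases, the expected number of atypical nodes is therefore $o(n)$.

*2) The posterior stays near the truth.* Define $s'\in(0,1]$ by $(1-s')^2=1-s$. The adversary assigns each edge of $G_A$ to both of two graphs $A_1,A_2$, to $A_1$ only, or to $A_2$ only, with probabilities proportional to $s'^2$, $s'(1-s')$ and $s'(1-s')$. Given $(G,G_B,H,\tau)$, these are independent $s'$-samples of $G$. If $s=1$, both equal $G$.

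Let $\mu_x$ be the law of $\tau(x)$ given $(A_1,\widetilde H)$. We claim that
$$\frac1{nt}\,\mathbb E\sum_x\mu_x\big(N(\tau x,\Delta)\big)=\begin{cases}1-o(1)&\text{in (a), (b)},\\ \Omega(1)&\text{in (c)}.\end{cases}\tag{5}$$

Draw a fresh copy $(\tau',G_B')$ of $(\tau,G_B)$ from its law given $(A_1,\widetilde H)$. The left side of (5) is the normalized expected number of $x$ with $D(\tau x,\tau'x)\le\Delta$. Put $\sigma=\tau\circ\tau'^{-1}$ and $F=A_1\cap G_B'\subseteq G$. The map $\tau'^{-1}$ sends edges of $F$ to edges of $\widetilde H$, so $\sigma$ stretches them to at most $K$ hops in $G$.

By Theorem 1, the set $U$ of nodes that $\sigma$ moves by more than $\Delta$ hops induces excess $o(n)$ in $F$, w.h.p. Note that $F$ has the law of $A_1\cap G_B$. If $d\to\infty$, a Chernoff bound and a union bound show that w.h.p. every $\epsilon n$ nodes of $F$ span more than $2n$ edges. Hence $|U|=o(n)$. In (c), $F=G$ has excess $\Omega(n)$, so (F1) gives $\Omega(n)$ nodes outside $U$. This proves (5).

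*3) The attack for (b) and (c).* The list of $x$ has two parts. The first consists of the $\lfloor\nu\rfloor$ most likely users under $\mu_x$. For the second, draw $w_1,w_2,w_3$ independently from $\mu_x$, let $z$ minimize $\sum_iD_{A_2}(z,w_i)$, and include $N_{A_2}(z,\rho)$ if it has at most $\nu$ nodes.

By (5), there is a constant $\theta>0$ such that, for $\Omega(n)$ pseudonyms in expectation, $u=\tau x$ is typical and $\mu_x(N(u,\Delta))\ge\theta$. Root the tree $N(u,\Delta)$ at $u$, and consider its subtrees rooted at depth $\Delta-\rho$. Each has at most $\nu$ nodes.

If one of them has mass at least $\theta/6$, then so does the first part of the list. The overall success probability of that part equals its expected $\mu_x$-mass.

Otherwise, with probability at least $\theta^3/2$, all three samples lie in $N(u,\Delta)$ and no two lie in the same subtree. Their median in the tree is a common ancestor of two of them, so its depth is at most $\Delta-\rho-1\le\rho$. With conditional probability at least $s'^{3\Delta}$, the graph $A_2$ contains the three paths from $u$ to the samples. The median is then the unique minimizer $z$, and the second part of the list contains $u$.

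Since $s'^{3\Delta}$ is a positive constant in both (b) and (c), we obtain $\mathcal E_K(\lfloor2\nu\rfloor)=\Omega(1)$. Taking sublists gives the stated lower bounds.

*4) The attack for (a).* Here $A_1=G$. By (5) and Markov's inequality, there is $\delta\to0$ such that the following holds for all but $o(n)$ pseudonyms in expectation. The measure $\mu=\mu_x$ satisfies
$$(\mu\otimes\mu)\{(w,w'):D(w,w')>\Delta\}\le\delta^2,\tag{6}$$
and the tree $\mathcal T=N(u,\Delta)$ has mass at least $1-\delta$ for some typical $u$. Distances in $\mathcal T$ agree with $D$.

For $z\in\mathcal T$, put $W_z=\mathcal T\setminus N(z,\rho)$. If $\mu(W_z)\le2\delta$ for some $z$, then $N(z,\rho)$ has mass at least $1-3\delta$.

Otherwise, by (6), each $W_z$ contains a node $w$ with $\mu\{w':D(w,w')>\Delta\}\le\delta$. Nodes of $W_z$ in different branches at $z$ are at distance at least $2\rho+2>\Delta$. Hence the branch containing $w$ carries all but $\delta$ of the mass of $W_z$. Draw an arrow from $z$ into this branch. A tree has more nodes than edges, so some edge $zz'$ carries arrows in both directions. It follows that $N(z,\rho)\cup N(z',\rho)$ has mass at least $1-3\delta$.

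In this second case, the two sides of $zz'$ contain sets of mass greater than $\delta$ at mutual distance at least $2\rho+1$. By (6), this cannot happen when $\Delta=2\rho$.

Thus $\mu$ has mass $1-o(1)$ on at most $(1+o(1))k^*$ nodes. Listing the $k$ most likely users gives the lower bound in (a).

*5) The mechanism for (a) and (b).* Apply Step 1 to $G_B$, with $dst$ in place of $d$, to obtain $\nu_B=(1+o(1))(dst)^\rho$. Set $Q^0_{uv}=1/\nu_B$ if $D_B(u,v)\le\rho$ and both $N_B(u,\rho)$ and $N_B(v,\rho)$ have at most $\nu_B$ nodes. Set $Q^0_{uv}=0$ otherwise.

This symmetric matrix has row sums at most one. Add a diagonal matrix $Q^1$ so that $Q=Q^0+Q^1$ is doubly stochastic. Typical rows of $Q^0$ sum to $1-o(1)$, so $\mathbb E\operatorname{tr}Q^1=o(n)$.

By Birkhoff's theorem, there is a random permutation $\psi$ with $P(\psi u=v)=Q_{uv}$. It moves each node by at most $\rho$ hops. Let $H$ join $u$ and $v$ whenever $D_B(\psi u,\psi v)\le2\rho+1$. Then $H\supseteq G_B$, and its edges span at most $4\rho+1\le K$ hops.

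Reveal $G,G_A,G_B$ and $\psi\circ\tau$ to the adversary. These determine the observation. Since $\tau$ is uniform, $\psi\circ\tau$ is independent of $\psi$ given the graphs. So if $\psi\tau x=v$, then $\tau x=u$ with probability $Q_{uv}$, and a list succeeds with probability at most $k/\nu_B+Q^1_{vv}$. This proves the upper bound in (b), and in (a) for even $\Delta$.

For odd $\Delta$ in (a), we have $K\ge4\rho+3$. Divide $V$ into *cells*, namely the pairs of a maximal matching of $G$ and the remaining singletons. The singletons form an independent set, so they number $o(n)$ w.h.p. Let $H$ join $u$ and $v$ whenever the cells of $\psi u$ and $\psi v$ are within $2\rho+1$ hops. This is a $K$-release.

Now the observation is determined by $G$ and the cell of each $\psi\tau x$. For a cell $\{z,z'\}$, the posterior is $(Q_{uz}+Q_{uz'})/2$. If $z$ is typical, $N(z,\rho)\cap N(z',\rho)$ has $o(d^\rho)$ nodes. The exposure is therefore at most $k/(2\nu)+o(1)$.

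*6) The mechanism for (c).* Let $k=o(d^\rho)$ and $\vartheta=(kd^\rho)^{-1/2}$, so that $k\vartheta\to0$ and $\vartheta d^\rho\to\infty$. Make each node of the giant a center independently with probability $\vartheta$. Each node within $\rho$ hops of a center joins the cell of a nearest one, and all other nodes form singleton cells. Let $H$ join two nodes if their cells are equal or adjacent in $G$. Its edges span at most $4\rho+1$ hops.

Since $\rho=o(\log n)$, the neighborhood $N(u,\rho)$ can be coupled with a Poisson branching process with error $o(1)$. By the Kesten–Stigum theorem [22], its generation sizes divided by $d^i$ have a positive limit almost surely on survival. Hence $\vartheta|N(u,\rho)|\ge(\vartheta d^\rho)^{1/2}$ with probability $\zeta-o(1)$. By (F2), all but $o(n)$ nodes of the giant join a center, in expectation.

Given $(G,H,\widetilde H)$, the user $\tau x$ is uniform on an orbit of the automorphism group of $H$. Each orbit therefore contributes at most $k$ correct lists in expectation. Every cell lies in one orbit, and the tree components with at most $\ell$ nodes fill $O_\ell(1)$ orbits. By (F2), the exposure is at most $k\vartheta+O_\ell(k/n)+\epsilon+o(1)$ for every $\epsilon>0$. □

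**Remark.** In setting (a), distortion 2 gives no anonymity, and distortion 3 or 4 hides a user among two candidates. Unbounded anonymity first becomes possible at $K=5$.

## V. Algorithms

The attack in Theorem 2 searches through all matchings. Lemma 2 suggests a faster one: match only a few anchors, and test them by their multi-hop relations.

### A. Anchored De-anonymization Algorithm

Fix $d,s,t,K$ with $\lambda>1$, and choose $\eta\le1$ with $\operatorname{ex}(I)\ge\eta n$ w.h.p. In Lemma 3, take the largest $j$ with $L=4hj+1\le R/(12K^2)$. Then $j=\Theta(\log n)$, so $q:=\lfloor3\cdot2^{-j}n\rfloor\le n^{1-2\gamma}$ for a constant $\gamma\in(0,1/4)$.

> **Algorithm 1** Anchored De-anonymization
>
> **Input:** $G_A$, $\widetilde H$, and constants $r,k$.
>
> **Output:** A list of at most $k$ users for each pseudonym.
>
> 1. For each matching $\phi$ of at most $q$ users to pseudonyms, let $F(\phi)$ be the union of the paths in $G_A$ of length between $1$ and $L$ whose ends $a,b$ are matched and satisfy $D_{\widetilde H}(\phi a,\phi b)\le L$.
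> 2. Choose $\phi$ to maximize $\operatorname{ex}(F(\phi))$, and let $F$ be the 2-core of $F(\phi)$.
> 3. For each node $w$ of $F$, put $y(w)=\phi(a)$, where $a$ is an end of one such path through $w$.
> 4. From each node $u$ of degree at least 3 in $F$, run three non-backtracking random walks in $F$ of length $KL+1$, with distinct first edges. Call their ends $w_1,w_2,w_3$.
> 5. Let $z(u)$ be a pseudonym $z$ minimizing $\sum_iD_{\widetilde H}(z,y(w_i))$.
> 6. List all pairs in the sets $N_A(u,r)\times N_{\widetilde H}(z(u),r+2K)$, and empty every list longer than $k$.

### B. Performance Guarantee

**Theorem 4.** *Fix $d,s,t,K$ with $ds^2t>1$. For every $\epsilon>0$ there are constants $r,k$ such that, for large $n$, Algorithm 1 runs in time $\exp(n^{1-\gamma})$ and correctly lists at least $(\zeta-\epsilon)nt$ users in expectation, against every $K$-mechanism.*

*Proof.* There are $\exp(O(q\log n))$ matchings and $\exp(O(\log^2n))$ paths to inspect, which gives the running time. In the analysis we identify each pseudonym with its user, so that $\widetilde H=H$.

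*1) The anchors locate most nodes coarsely.* Apply Lemma 3 to $I$. The true matching of the resulting set $S$ competes in line 2, so $\operatorname{ex}(F)\ge\eta n/4$. Graphs of maximum degree two have zero excess. By (F1), $F$ therefore has $\Omega(n)$ nodes of degree at least 3.

By Lemma 2, $X=X(\phi,(K+1)L)$ has $O(n^{1-2\gamma}\log n)$ edges. Call a node *clean* if it meets none of them. For each path in line 1, the images of its ends are joined by a path in $G_B$ of length at most $KL$. This second path contains every edge of the first that is not in $X$. Thus, for a clean node $w$ of $F$, all edges of $F$ at $w$ belong to $I$, and
$$D_B(w,y(w))\le KL.\tag{7}$$

Call a starting node $u$ in line 4 *good* if it is tree-like and its walks visit only clean nodes. The non-backtracking walk is doubly stochastic on directed edges, and each directed edge starts at most one walk. So at each step a directed edge carries at most one walk in expectation. By (F1), the expected number of starting nodes that are not good is $O(n^{1/2}+|X|\log^2n)$. W.h.p. there are at most $n^{1-\gamma}$ of them.

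*2) Three coarse locations give a precise one.* Let $u$ be good, and write $y_i=y(w_i)$ and $z=z(u)$. By (7), the $y_i$ lie in three distinct branches at $u$, and $D_H(u,y_i)\le D_B(u,y_i)\le3KL$. Minimality gives $D_H(z,y_i)\le9KL$.

Expand a shortest path in $H$ from $z$ to $y_i$ into a walk in $G_B$, using at most $K$ steps per edge. This walk stays inside the tree $N(u,12K^2L)$. For at least two indices $i$, the node $z$ is outside the branch of $y_i$, so the walk visits $u$. The path in $H$ then passes within $K/2$ hops of $u$, and
$$D_H(z,y_i)\ge D_H(z,u)+D_H(u,y_i)-K.$$
For the remaining index, $D_H(z,y_i)\ge D_H(u,y_i)-D_H(z,u)$. Adding the three inequalities and using the minimality of $z$, we obtain $D_H(z,u)\le2K$.

*3) The lists.* A good node starts a path of length $\Theta(\log n)$ in $I$. By (F2), all but $o(n)$ good nodes therefore lie in the giant. Before lists are emptied, line 6 correctly lists every user within $r$ hops in $I$ of a good node. By (2), this misses at most $\epsilon n$ users of the giant when $r$ is large.

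A good node $u$ contributes at most $|N(u,K(r+4K))|^2$ pairs, and the sum of these bounds has expectation $O(n)$. Each other starting node contributes $(\log n)^{O(1)}$ pairs, for a total of $o(n)$. By Markov's inequality, for a large constant $k$ at most $\epsilon n$ lists are emptied in expectation. Rescaling $\epsilon$ completes the proof. □

## VI. Conclusion

In sparse Erdős–Rényi networks, approximate multi-hop distances carry identity. Bounded distortion leaves the de-anonymization threshold unchanged, and in the regimes of Theorem 3 it buys anonymity sets of size about $d^{K/4}$.

Three questions remain. Our attacks do not run in polynomial time. For fixed $d$, we have not treated distortions between $\log n/\log\log n$ and $\log n$. For fixed $d$ and $st<1$, the exact exponent of the optimal anonymity is open.

## Appendix A: Proof of Lemma 1

Explore the network from $v$ layer by layer, and put $M_i=M((1+1/r)d)^i$. If layer $i$ has at most $M_i$ nodes, the size of the next layer is dominated by a binomial variable of mean at most $dM_i$. By Chernoff's bound, it exceeds $M_{i+1}$ with probability at most $e^{-M/(3r^2)}$. Since $\sum_{i\le r}M_i\le6rMd^r$, this proves (1). Integrating (1) gives the second moment.

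Now take $r=R$ and $M=6R^2\log n$. Since $d^R\le n^{1/10}$, a union bound shows that all $R$-hop neighborhoods have at most $n^{1/8}$ nodes w.h.p.

If $v$ is not tree-like, it starts a path with at most $2R+1$ nodes whose last node has an extra edge to an earlier one. The expected number of such configurations in $G$ is at most $(2R+1)^2d^{2R+1}\le n^{1/5+o(1)}$. Markov's inequality finishes the proof. □

## Appendix B: Proof of Lemma 2

By Lemma 1, we may restrict to graphs whose $R$-hop neighborhoods have at most $n^{1/8}$ nodes. Suppose $X=X(\sigma,\Lambda)$ has more than $12\Lambda q$ edges, where $q=|S|\ge1$.

Fix a witness for each $e\in X$. Say that two edges of $X$ *conflict* if one lies on a witness path of the other. The conflict graph has average degree at most $2\Lambda-2$. By Turán's theorem, some $Y\subseteq X$ of size $6q$ has no conflicts. Put $G^-=G-Y$.

Let $uv\in Y$ have witness $(a,b,P,P')$, with $u$ before $v$ on $P$. All of $P'$, and all of $P$ except $uv$, remain in $G^-$. Hence
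$$u\in N_{G^-}(a,R),\qquad\sigma b\in N_{G^-}(\sigma a,R),\qquad v\in N_{G^-}(b,R).$$
Given $G^-$ and $\sigma$, at most $qn^{3/8}$ pairs $uv$ satisfy these conditions for some $a,b$. To see this, choose $a$, then $u$, then $\sigma b$, which determines $b$, and finally $v$.

With $p=d/n$, the probability of the graph $G^-\cup Y$ equals that of $G^-$ times $(p/(1-p))^{6q}$. There are at most $n^{2q}$ choices of $(S,\sigma)$. Summing over $G^-$, whose probabilities total at most one, bounds the failure probability by
$$\sum_{q\ge1}n^{2q}\binom{\lfloor qn^{3/8}\rfloor}{6q}\Big(\frac{2d}n\Big)^{6q}\le\sum_{q\ge1}n^{2q}\big(dn^{-5/8}\big)^{6q}=o(1).\qquad\square$$

## Appendix C: Proof of Lemma 3

Work on the event of Lemma 1. Passing to a subgraph, assume $e(F)-v(F)=\lceil\eta n\rceil$, so that $e(F)\le2n$. Let $J\subseteq F$ maximize $e(J)-(1+\eta/2)v(J)$. The maximum is at least $\eta n/2$, and hence $\operatorname{ex}(J)\ge\eta n/2$.

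By maximality, $J$ has minimum degree at least two. Moreover, every path on $h$ nodes of $J$ contains a node of degree at least three. Otherwise, deleting these nodes would remove at most $h+1<(1+\eta/2)h$ edges and increase the objective.

Let $uv$ be an edge of $J$ with tree-like ends. Every non-backtracking walk in $J$ of length $2hj$ from $u$, directed away from $v$, meets at least $2j$ branching choices. These walks therefore reach at least $2^{2j}$ distinct nodes. The same holds on the side of $v$.

Put each node of $J$ into $S$ independently with probability $2^{-j}$. Except with probability $2\exp(-2^j)$, both sides contain such an endpoint in $S$, and then $uv\in F_S$. At most $n^{5/8}$ edges have an end that is not tree-like.

By Markov's inequality, some outcome has $|S|\le3\cdot2^{-j}n$ and leaves at most $12\exp(-2^j)\,n+n^{5/8}$ edges of $J$ outside $F_S$. For $j\ge j_0(\eta)$ and large $n$, this is at most $\eta n/4$. Hence $\operatorname{ex}(F_S)\ge\eta n/4$. □
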